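\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=black,citecolor=black]{hyperref}

\newcommand{\kap}{\varkappa}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\lK}{\lambda_{\mathrm{Kelly}}}
\newcommand{\aK}{\tilde{a}_{\mathrm{Kelly}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{Proposition}{Proposition}

\title{The Price of Boldness\\
\large The Final Capital of an Optimal Bettor with Illiquid Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who has external capital that cannot be staked, and who maximizes the expected logarithm of total wealth, bets more boldly than Kelly. We determine how much this player ends up with. The game is a long sequence of independent repetitions of one gamble, with finitely many positive gain factors, a Kelly fraction strictly between $0$ and $1$, and no borrowing. Let $K$ be the result of Kelly betting on the same outcomes, in units of the external capital. We prove that, in probability and uniformly in the initial capital, the logarithm of the optimal result is asymptotic to an explicit function of $K$ and the number of rounds. Suppose that the probability of $K>1$ tends to some $P\in(0,1)$. If $K<1$, the optimal player then holds $K^{M+o(1)}$, with an explicit exponent $M>1$. If $K>1$, the player holds $K$ times a factor whose limit law we find; for a two-outcome gamble, it is the constant $1/P$. For two-outcome gambles and any initial capital, we also give a formula for the logarithm of the result after $n$ rounds, with mean error $O(\ln^2 n)$.
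\end{abstract}

\section{Introduction}

Imagine that you and a friend are betting on the same coin. Each flip either adds $30\%$ to whatever has been staked or takes $25\%$ away, and there will be $n$ flips. You start with equal piles of chips and cannot buy more. Each of you also has a much larger fortune that is locked away, which we take as the unit of money. Your friend follows Kelly's rule~\cite{Kelly} and stakes a third of her chips every time. You take the locked fortune into account and maximize $\EE[\ln(1+x_0)]$, where $x_0$ is your final pile. After the last flip, your friend counts her chips and finds that she has $K$. Can she tell how much you have?

Your side of this game was studied by Shalunov, Kitaev, Shalunov, and Akopyan~\cite{SKSA}. They computed the optimal strategy numerically and explained it by a WKB approximation, in which you act as if your utility were a power $x^\alpha$, with $\alpha$ growing as you fall behind. They observed that bad luck therefore feeds on itself, and they described the resulting distribution as ``double or nothing''. Their asymptotic analysis, however, follows the optimistic trajectory, the one that accounts for the expected utility. It does not say where you land when the optimism proves unfounded. Those outcomes contribute almost nothing to the expectation, so two nearly optimal strategies can treat them quite differently. To answer your friend's question, we have to control the exactly optimal strategy.

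The answer is simple. Suppose that $n$ is large, and that the initial pile gives your friend an even chance of finishing above $1$. Then, with errors that vanish in probability,
\begin{equation}\label{teaser}
x_0=\begin{cases}
(2+o(1))\,K & \text{if } K>1,\\
K^{M+o(1)} & \text{if } K<1,
\end{cases}
\qquad M=\frac{\ln(26/15)}{\ln(6/5)}\approx 3.017.
\end{equation}
When she does well, you do twice as well. When she finishes ten orders of magnitude below the locked fortune, you finish about thirty orders below it.

We prove results of this kind for every gamble with finitely many positive gain factors and a Kelly fraction strictly between $0$ and $1$. The main one, Proposition~\ref{prop:main}, gives $\ln x_0$ to leading order as a function of $K$ and $n$, for any initial capital. It shows that a bet which starts out close to Kelly's can end up multiplying the logarithmic shortfall by a constant $M>1$. For two-outcome gambles, Proposition~\ref{prop:coin} reduces the error to $O(\ln^2 n)$. Proposition~\ref{prop:win} finds the factor that replaces $2$ in general; it is random if there are three or more outcomes. Along the way, we prove that the WKB betting rule of~\cite{SKSA} is asymptotically correct, uniformly in the capital.

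The difficulty comes from the ban on borrowing. If a coin bettor only has to stay solvent, the martingale method of Cox and Huang~\cite{CH} gives $x_0=(bK-1)^+$ for a constant $b$. The first line of~\eqref{teaser} can be guessed from that formula, while the second line is replaced by zero. Browne~\cite{Browne} found a similar all-or-nothing payoff for reaching a goal by a deadline. Borrowing limits in continuous time were studied by Grossman and Vila~\cite{GV}, and overbetting in a separate account by Garivaltis~\cite{Gar}. More recently, Eden, Samuelson, and Steiner~\cite{ESS} showed that optimal long-run choices are driven by unlikely events and may almost surely disappoint, and Taga, Oymak, and Shekhar~\cite{TOS} gave conditions under which super-Kelly bets help to meet a deadline. To our knowledge, the law of the final capital under the optimal strategy without borrowing has not been found before.

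\section{Isoelastic bets and their growth rates}

\subsection{The Gamble}

The gain factor $a$ takes finitely many distinct values $a_j>0$ with probabilities $p_j>0$. We write $\av{\cdot}$ for the average over one gamble and reserve $\EE$ for averages over the game. Staking a fraction $\lambda\in[0,1]$ multiplies the capital by $\ta_\lambda=1+\lambda(a-1)$. Throughout the paper, we assume that
\begin{equation}\label{assume}
\av{a}>1,\qquad \av{1/a}>1.
\end{equation}
Equivalently, the fraction $\lK$ maximizing $\av{\ln\ta_\lambda}$ lies strictly between $0$ and $1$. The corresponding factor is denoted by $\aK$, and the mean and variance of $\ln\aK$ by $v_0>0$ and $\sigma^2$. The letters $c$ and $C$ stand for positive constants that depend only on the gamble and may change from line to line. The sign $\asymp$ means equality up to such factors, and $u^\pm=\max(\pm u,0)$.

As in~\cite{SKSA}, for a risk parameter $\alpha\in[0,1]$ we put
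\begin{equation}
r(\alpha,\lambda)=\ln\av{\ta_\lambda^\alpha},\qquad
\kap(\alpha)=\max_{\lambda\in[0,1]}r(\alpha,\lambda).
\end{equation}
The maximizer is $\lambda_*(\alpha)$, with the convention $\lambda_*(0)=\lK$. We have $\partial_\lambda r=\alpha e^{-r}g$, where $g(\alpha,\lambda)=\av{(a-1)\ta_\lambda^{\alpha-1}}$. Direct differentiation gives $\partial_\lambda g<0$ for $\alpha<1$ and $\partial_\alpha g>0$ for $\lambda>0$. Moreover, $g(0,1)<0$ and $g(\alpha,0)=g(1,\lambda)=\av{a}-1>0$. Hence, there is a unique $\alpha_1\in(0,1)$ with $g(\alpha_1,1)=0$. On $[0,\alpha_1]$, the fraction $\lambda_*$ is the root of $g=0$, and it is smooth with positive derivative. On $[\alpha_1,1]$, it equals $1$.

We will need a measure of how much the player would like to borrow. Define
\begin{equation}
S_\lambda=\frac{a-1}{\ta_\lambda},\qquad
q^{\alpha,\lambda}=\ta_\lambda^\alpha\, e^{-r(\alpha,\lambda)},\qquad
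\nu(\alpha,\lambda)=\av{q^{\alpha,\lambda}S_\lambda}=e^{-r}g,
\end{equation}
and let $\nu_*(\alpha)=\nu(\alpha,\lambda_*(\alpha))$. The properties of $g$ imply that
\begin{gather}
1-\lambda_*(\alpha)\asymp(\alpha_1-\alpha)^+,\qquad
\nu_*(\alpha)\asymp(\alpha-\alpha_1)^+,\label{threshold}\\
\nu(\alpha,\lambda)\,(\lambda_*(\alpha)-\lambda)\ge c\,(\lambda_*(\alpha)-\lambda)^2
\qquad\text{for all }\alpha,\lambda\in[0,1].\label{monotone}
\end{gather}
To check~\eqref{monotone} for $\alpha$ near $1$, note that $\lambda_*=1$ and $g\ge c$ there. For the remaining $\alpha$, use $\partial_\lambda g\le-c$ and $g(\alpha,\lambda_*)(\lambda_*-\lambda)\ge0$.

The derivative $\kap'(\alpha)=\av{q^{\alpha,\lambda_*}\ln\ta_{\lambda_*}}$ is continuous, and it is smooth on each of the intervals $[0,\alpha_1]$ and $[\alpha_1,1]$. On both, $\kap''\asymp1$. Indeed, $\kap''$ is the sum of the variance $\partial_\alpha^2r>0$ and the nonnegative term $\alpha e^{-r}(\partial_\alpha g)\lambda_*'$. Three values of $\kap'$ will be important:
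\[
v_0=\kap'(0)\;<\;v_c=\kap'(\alpha_1)\;<\;v_1=\kap'(1).
\]
For any real $v$, let
\begin{equation}
h(v)=\max_{\alpha\in[0,1]}\bigl(\alpha v-\kap(\alpha)\bigr),
\end{equation}
and let $\alpha(v)=h'(v)$ be the maximizer. It is a Lipschitz function, equal to $0$ for $v\le v_0$, to $1$ for $v\ge v_1$, and to the inverse of $\kap'$ in between. This duality between power utilities and target growth rates is familiar from long-term portfolio theory~\cite{Pham}.

\subsection{Required and Actual Growth}

A player with capital $x$ and $k$ rounds to go needs the growth rate
\begin{equation}\label{required}
v=-\frac{\ln x}{k}
\end{equation}
to catch up with the external capital. The WKB rule is to bet $\lambda_*(\alpha(v))$. This bet actually delivers the mean growth rate
\begin{equation}
\mu(\alpha)=\av{\ln\ta_{\lambda_*(\alpha)}},
\end{equation}
which decreases strictly on $[0,\alpha_1]$, starting from $\mu(0)=v_0$, and is constant afterwards. So if $v>v_0$, the player tends to fall further behind, $v$ grows, and the bet grows with it.

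To motivate the next definition, let us ignore fluctuations for a moment. Then $d(kv)/dk=\mu$, and hence $d\ln\bigl(k(v-\mu)\bigr)=-d\mu/(v-\mu)$. This suggests the integrating factor
\begin{equation}\label{M_def}
\boxed{\;
M(\alpha)=\exp\int_\alpha^1\frac{-\mu'(\beta)}{\kap'(\beta)-\mu(\beta)}\,d\beta,
\qquad M=M(0).\;}
\end{equation}
The integrand vanishes for $\beta>\alpha_1$. It is bounded because the denominator is at least $c\beta$, whereas $\mu'(\beta)=O(\beta)$ by the optimality of $\lK$. The quantity that should be conserved is $kG(v)$, where
\begin{equation}
G(v)=\begin{cases}
v-v_0 & \text{if } v\le v_0,\\
\bigl(v-\mu(\alpha(v))\bigr)\,M(\alpha(v)) & \text{if } v>v_0.
\end{cases}
\end{equation}
Differentiating, we find that
\begin{equation}\label{G_ode}
G'(v)=M(\alpha(v)),\qquad G(v)=\bigl(v-\mu(\alpha(v))\bigr)G'(v)\qquad\text{for }v>v_0.
\end{equation}
For $v\ge v_c$, we simply have $G(v)=v-\mu(1)$. It is convenient to introduce also the Lipschitz function
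\begin{equation}\label{Gamma}
\Gamma(u)=-G(v_0-u)=\min(u,Mu)+O(u^2).
\end{equation}

\begin{Proposition}\label{prop:M}
We have $1<M\le 1/(1-\alpha_1)$. The second inequality is an equality if and only if the gamble has two outcomes.
\end{Proposition}

\begin{proof}
The first inequality is clear from~\eqref{M_def}. For $\alpha\le\alpha_1$, the random variable $\zeta_\alpha=\ta_{\lambda_*(\alpha)}^{\alpha-1}e^{-\kap(\alpha)}$ solves the linear equations
\begin{equation}\label{prices}
\av{\zeta\,(a-1)}=0,\qquad \av{\zeta}=1.
\end{equation}
Therefore $\av{\zeta_\alpha\aK}=1$, and Jensen's inequality gives
\begin{equation}\label{Jensen}
\kap(\alpha)+(1-\alpha)\mu(\alpha)\ge v_0,
\end{equation}
with equality exactly when $\zeta_\alpha\aK=1$ for all outcomes. If there are two outcomes, this identity holds, since~\eqref{prices} has the unique solution $\zeta_0=1/\aK$. If there are more, it fails for $\alpha>0$, since a strictly concave function of $a$ cannot agree with an affine one at three points.

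Consider $F(v)=v-v_0-h(v)$ on $(v_0,v_c]$. With $\alpha=\alpha(v)$, we have $F'=1-\alpha$, and~\eqref{Jensen} says that $F\ge(v-\mu)F'$. By~\eqref{G_ode}, the ratio $F/G$ is nonincreasing. It tends to $1/M$ as $v\to v_0$, and its value at $v_c$ is $F(v_c)/(v_c-\mu(1))\ge1-\alpha_1$. All these inequalities are equalities for two outcomes, and the last one is strict otherwise.
\end{proof}

For two outcomes, the identity $\zeta_{\alpha_1}\aK=1$ reads
\begin{equation}\label{coin_identity}
\aK=e^{\kap(\alpha_1)}a^{1/M}.
\end{equation}
The coin from the introduction has $a\in\{1.3,\,0.75\}$ and $\aK\in\{11/10,\,11/12\}$, which gives the value of $M$ in~\eqref{teaser}.

\section{Marginal utility and the optimal bet}

Rounds are counted from the end, so that $x_k$ is the capital with $k$ rounds to go. The optimal expected utility satisfies
\begin{equation}\label{Bellman}
f_0(x)=\ln(1+x),\qquad f_k(x)=\max_{\lambda\in[0,1]}\av{f_{k-1}(x\ta_\lambda)}.
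\end{equation}
Let $\Lambda_k(x)$ be a maximizer. From now on, $x_n,\dots,x_0$ is the capital of the player who bets $\lambda_k=\Lambda_k(x_k)$.

We will use the convexity of the game~\cite{SKSA} in the following form. If $X$ and $X'$ are attainable from the initial capitals $x$ and $x'$, then $(1-t)X+tX'$ is attainable from $(1-t)x+tx'$ for $0\le t\le1$, by combining the stakes. In particular, $f_k$ is concave. On the other hand, \eqref{Bellman} shows by induction that $f_k(e^y)$ is convex in $y$. Together, these facts imply that $f_k$ is continuously differentiable, and that
\begin{equation}
m_k(x)=xf_k'(x)
\end{equation}
is nondecreasing while $m_k(x)/x$ is nonincreasing. The inequality $f_k(xz)\ge\av{f_{k-1}(xz\ta_{\Lambda_k(x)})}$ is an equality at $z=1$. Differentiating there, we get
\begin{equation}\label{envelope}
m_k(x)=\av{m_{k-1}(x\ta_{\Lambda_k(x)})},\qquad m_0(x)=\frac{x}{1+x}.
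\end{equation}
Thus, $m_k(x_k)$ is a martingale with values in $(0,1)$, and $\ln m_k$ is $1$-Lipschitz in $\ln x$. In the rest of this section, $v$ is related to $k$ and $x$ by~\eqref{required}.

\begin{Proposition}\label{prop:size}
For all $k\ge1$ and $x>0$,
\[
(k+1)^{-C}e^{-kh(v)}\le m_k(x)\le e^{-kh(v)}.
\]
\end{Proposition}

\begin{proof}
Let $\alpha=\alpha(v)$. Since $m_0(x_0)\le x_0^\alpha$, we have $m_k(x)\le\EE[x_0^\alpha]\le x^\alpha e^{k\kap(\alpha)}=e^{-kh(v)}$.

By the monotonicity of $m_k(x)$ and $m_k(x)/x$, it is enough to prove the lower bound for $v_0\le v\le v_1$. Consider the constant bet $\lambda_*(\alpha)$ and the tilted probabilities $p_j^*=p_jq_j^{\alpha,\lambda_*}\ge c$, under which its growth rate is $v$. Choose nonnegative integers $k_j$ with sum $k$ and $|k_j-kp_j^*|\le1$. If each outcome $j$ occurs $k_j$ times, the final capital is $e^{O(1)}$. By Stirling's formula, this event has tilted probability at least $(k+1)^{-C}$, and its true probability differs by the factor $e^{-kh(v)+O(1)}$. Hence, $f_k(x)\ge(k+1)^{-C}e^{-kh(v)}$. Finally, for $s>0$,
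\[
f_k(x)\le f_k(xe^{-s})+s\,m_k(x)\le\av{a}^ke^{-s}+s\,m_k(x),
\]
where we used $x\le1$. It remains to take for $s$ a sufficiently large multiple of $k$.
\end{proof}

Let us now look at a single decision. Fix $\bar\lambda>1$ such that $\ta_{\bar\lambda}>0$. For $\lambda\in[0,\bar\lambda]$, including the forbidden values above $1$, define
\begin{equation}
U_{k,x}(\lambda)=\frac{\av{f_{k-1}(x\ta_\lambda)}-f_k(x)}{m_k(x)},\qquad
U_{k,x}'(\lambda)=\frac{\av{S_\lambda\,m_{k-1}(x\ta_\lambda)}}{m_k(x)}.
\end{equation}
This function is concave. Its derivative is positive at $0$, and is bounded and Lipschitz uniformly in $k$ and $x$. With $\Lambda=\Lambda_k(x)$, put
\begin{equation}
q=\frac{m_{k-1}(x\ta_\Lambda)}{m_k(x)},\qquad
\nu_k(x)=U_{k,x}'(\Lambda)=\av{qS_\Lambda}.
\end{equation}
By~\eqref{envelope}, $q$ is a probability density on the outcomes. The number $\nu_k(x)$ is the Lagrange multiplier for the ban on borrowing: it is nonnegative, and it vanishes unless $\Lambda=1$. Since $U_{k,x}(\Lambda)=0$, we have
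\begin{equation}\label{sandwich}
\nu_k(x)(\lambda-\Lambda)-C(\lambda-\Lambda)^2\le U_{k,x}(\lambda)\le\nu_k(x)(\lambda-1).
\end{equation}

If $q$ is close to a power tilt, then the decision is close to the isoelastic one. More exactly, for every $\alpha\in[0,1]$,
\begin{equation}\label{local}
|\Lambda-\lambda_*(\alpha)|+|\nu_k(x)-\nu_*(\alpha)|\le C\,\av{|q-q^{\alpha,\Lambda}|}.
\end{equation}
Indeed, the right-hand side bounds $|\nu_k(x)-\nu(\alpha,\Lambda)|$. Combining~\eqref{monotone} with $\nu_k(x)(\lambda_*-\Lambda)\le0$ gives
\[
c(\lambda_*-\Lambda)^2\le\bigl(\nu(\alpha,\Lambda)-\nu_k(x)\bigr)(\lambda_*-\Lambda).
\]
This bounds the first term in~\eqref{local}. The bound on the second follows because $\nu(\alpha,\lambda)$ is Lipschitz in $\lambda$.

The next proof has two steps. An entropy estimate shows that the WKB bet is nearly optimal in \emph{some} future round. An exchange of rounds then shows that it is at least as good to make this bet now, because the later decisions can take its result into account.

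\begin{Proposition}\label{prop:regret}
Let $k\ge1$, $x>0$, and $\eta_k=\sqrt{\ln(k+1)/k}$, and let $\lambda_*$ and $\nu_*$ be evaluated at $\alpha(v)$. Then
\begin{equation}\label{regret}
U_{k,x}(\lambda_*)\ge-C\eta_k^2,\qquad
|\nu_k(x)-\nu_*|\le\frac{C\eta_k^2}{1-\lambda_*+\eta_k}.
\end{equation}
\end{Proposition}

\begin{proof}
Start the optimal player at $x_k=x$, and keep $\alpha=\alpha(v)$ fixed. Let $Q$ be the probability measure with density $m_0(x_0)/m_k(x)$. Write $q_i$ and $\nu_i$ for the density and the multiplier at the state $(i,x_i)$. By~\eqref{envelope}, $q_i$ is the conditional density of round $i$ under $Q$. Using $m_0(x_0)\le x_0^\alpha$ and Proposition~\ref{prop:size}, we get
\begin{align*}
\EE_Q\sum_{i=1}^k\Bigl\langle q_i\ln\frac{q_i}{q^{\alpha,\lambda_i}}\Bigr\rangle
&=\EE_Q\biggl[\ln\frac{m_0(x_0)}{m_k(x)}-\alpha\ln\frac{x_0}{x}+\sum_{i=1}^kr(\alpha,\lambda_i)\biggr]\\
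&\le\ln\frac{x^\alpha e^{k\kap(\alpha)}}{m_k(x)}\le C\ln(k+1).
\end{align*}
By Pinsker's inequality and~\eqref{local}, there is a nonrandom $i\in\{1,\dots,k\}$ such that
\begin{equation}\label{good_round}
\EE_Q\bigl[(\lambda_i-\lambda_*)^2+(\nu_i-\nu_*)^2\bigr]\le C\eta_k^2.
\end{equation}

Now consider a second player, with capital $xz$ and only $k-1$ rounds. For the first $k-i$ rounds, this player can copy the fractions used by the first one, arriving at the capital $x_iz$ with $i-1$ rounds left. Therefore, $f_{k-1}(xz)\ge\EE[f_{i-1}(x_iz)]$ for every $z>0$. We average this over $z=\ta_\lambda$, subtract $f_k(x)=\EE[f_i(x_i)]$, and divide by $m_k(x)$. The result is
\begin{equation}\label{exchange}
U_{k,x}(\lambda)\ge\EE_Q\bigl[U_{i,x_i}(\lambda)\bigr].
\end{equation}
To the right-hand side, apply the lower bound in~\eqref{sandwich} together with
\[
\nu_i(\lambda-\lambda_i)\ge\nu_*(\lambda-1)-(\nu_i-\nu_*)^2-(\lambda-\lambda_i)^2.
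\]
In view of~\eqref{good_round}, we obtain for all $\lambda\in[0,\bar\lambda]$
\begin{equation}\label{two_sided}
\nu_k(x)(\lambda-1)\ge U_{k,x}(\lambda)\ge\nu_*(\lambda-1)-C(\lambda-\lambda_*)^2-C\eta_k^2.
\end{equation}
Since $\nu_*(\lambda_*-1)=0$, the choice $\lambda=\lambda_*$ gives the first claim. The choice $\lambda=\lambda_*-\lK\eta_k$, allowed because $\eta_k\le1$, gives the upper bound on $\nu_k(x)-\nu_*$. The lower bound is trivial if $\lambda_*<1$, for then $\nu_*=0$. If $\lambda_*=1$, it follows by taking $\lambda=1+(\bar\lambda-1)\eta_k$.
\end{proof}

A nearly optimal bet need not be close to the optimal one, since $f_{k-1}$ might be almost linear on the relevant intervals. We now exclude this possibility.

\begin{Proposition}\label{prop:bets}
As $k\to\infty$,
\[
\sup_{x>0}\,\bigl|\Lambda_k(x)-\lambda_*(\alpha(v))\bigr|\to0.
\]
\end{Proposition}

\begin{proof}
Suppose the contrary. Then there is a sequence of states $(k,x)$ with $k\to\infty$, $\alpha(v)\to\alpha$, and $\Lambda_k(x)\to\lambda\ne\lambda_*(\alpha)$. If $\alpha>\alpha_1$, then~\eqref{regret} makes $\nu_k(x)$ eventually positive, so that $\lambda=1=\lambda_*(\alpha)$. Hence, $\alpha\le\alpha_1$ and $\nu_*(\alpha)=0$.

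Let $m=m_{k-1}(x)$ and $\psi_k(z)=\bigl(f_{k-1}(xz)-f_{k-1}(x)\bigr)/m$. We have $\psi_k'(1)=1$, and $\ln\psi_k'$ is $1$-Lipschitz in $\ln z$. Along a subsequence, $\psi_k$ and $\psi_k'$ converge locally uniformly to $\psi$ and $\psi'$, where $\psi$ is concave and $\psi'>0$.

For any fixed $z$, the states $(k,xz)$ have the same limiting $\alpha$, so $\nu_k(xz)\to0$. It follows that $\av{(a-1)\,\psi'(z\ta_{\lambda'})}=0$ for some $\lambda'\in[0,1]$ depending on $z$. Letting $z\to\infty$ and using $\av{a}>1$, we conclude that
\begin{equation}\label{Inada}
\psi'(\infty)=0.
\end{equation}
By~\eqref{regret}, both $\lambda$ and $\lambda_*(\alpha)$ maximize $\lambda'\mapsto\av{\psi(\ta_{\lambda'})}$ on $[0,1]$. So $\psi$ is affine on some interval $[z,z']$ with $z<z'$.

Let $X$ and $X'$ be the optimal results of $k-1$ rounds, played on the same outcomes from $xz$ and $xz'$, and let $\Delta=f_0(X')-f_0(X)$. Then $\EE[\Delta]/m\to\psi(z')-\psi(z)>0$. Note that
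\[
f_0\Bigl(\frac{X+X'}{2}\Bigr)-\frac{f_0(X)+f_0(X')}{2}=\ln\cosh\frac{\Delta}{2}.
\]
Since the game is convex and $\psi$ is affine on $[z,z']$, the expectation of this quantity is $o(m)$. For any $L>1$ and $\eps>0$,
\begin{equation}\label{split}
\Delta\le X'\,\mathbf{1}_{\{X'<1/L\}}+\eps\,\mathbf{1}_{\{X'\ge1/L\}}+C_\eps\ln\cosh\frac{\Delta}{2}.
\end{equation}
The first term is at most $\frac{2}{L-1}\bigl(f_0(LX')-f_0(X')\bigr)$, and $\EE[f_0(LX')]\le f_{k-1}(Lxz')$. The second term is at most $\eps(L+1)m_0(X')$, and $\EE[m_0(X')]=m_{k-1}(xz')$. Taking expectations in~\eqref{split}, dividing by $m$, and passing to the limit, we find that
\[
0<\psi(z')-\psi(z)\le2\,\frac{\psi(Lz')-\psi(z')}{L-1}+\eps(L+1)z'\psi'(z').
\]
Let $\eps\to0$ and then $L\to\infty$. By~\eqref{Inada}, the right-hand side tends to zero, a contradiction.
\end{proof}

\section{The typical trajectory}

Let $K_k$ be the capital of a Kelly player who starts with $K_n=x_n$ and sees the same outcomes, and let $K=K_0$. We measure the positions of both players from the Kelly line $\ln x=-kv_0$:
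\begin{equation}
d_k=\ln x_k+kv_0,\qquad d_k^K=\ln K_k+kv_0.
\end{equation}
The second quantity is a random walk whose steps have mean zero and variance $\sigma^2$. Their difference is the logarithm of
\begin{equation}\label{ratio}
R_k=\frac{x_k}{K_k}=\prod_{i=k+1}^n\bigl(1+(\lambda_i-\lK)S^{(i)}\bigr),
\end{equation}
where $S^{(i)}$ is the value of $S=(a-1)/\aK$ in round $i$. Since $\av{S}=0$, the ratio $R_k$ is a positive martingale with mean $1$. Below, $O_P$ and $o_P$ denote orders of magnitude in probability.

Proposition~\ref{prop:bets} allows errors that add up to $o(n)$. That is too crude near the Kelly line, where the relevant scale is $\sqrt n$. The following estimate fills the gap.

\begin{Proposition}\label{prop:near}
Let $n\ge2$, and let $\tau\ge1$ be the number of rounds left at some stopping time. Then
\[
\EE\Bigl[\max_{\tau\le k\le n}|d_k-d_k^K|\Bigr]\le C\ln n+C\,\EE\bigl[(d_\tau^-)^2/\tau\bigr].
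\]
\end{Proposition}

\begin{proof}
In round $k$, the conditional mean increment of $-\ln m_k(x_k)$ is $\av{-\ln q}$. By Pinsker's inequality and~\eqref{local} with $\alpha=0$, it is at least $c(\lambda_k-\lK)^2$. We also have $h(v)\le C((v-v_0)^+)^2$. Optional stopping and Proposition~\ref{prop:size} therefore give
\[
\Sigma:=\EE\sum_{k>\tau}(\lambda_k-\lK)^2\le C\,\EE[-\ln m_\tau(x_\tau)]
\le C\ln n+C\,\EE\bigl[(d_\tau^-)^2/\tau\bigr].
\]
By~\eqref{ratio}, $\ln R_k$ differs from the martingale $\sum_{i>k}(\lambda_i-\lK)S^{(i)}$ by at most $C\sum_{i>k}(\lambda_i-\lK)^2$. Doob's inequality bounds the expected maximum by $C(\sqrt\Sigma+\Sigma)$.
\end{proof}

\begin{Proposition}\label{prop:far}
For every $\eps>0$, we have $\ln x_0=n\Gamma(d_n/n)+o_P(n)$, uniformly over initial capitals with $|d_n|\ge\eps n$.
\end{Proposition}

\begin{proof}
Suppose that $d_n\ge\eps n$, and stop as soon as $d_k<0$ or $k=1$. Then $d_\tau^-\le C$, so Proposition~\ref{prop:near} gives $d_\tau=d_n+O_P(\sqrt n)$. With probability tending to $1$, this is positive, and hence $\tau=1$. Thus, $\ln x_0=d_n+O_P(\sqrt n)$, as required.

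Suppose that $d_n\le-\eps n$. Since $R_k$ is a positive martingale, $\max_k\ln R_k=O_P(1)$. So with probability tending to $1$, we have $d_k\le-\eps n/2$ for all $k$. On the region $k>0$, $y+kv_0<0$, consider the function $\Psi(k,y)=-kG(v)$ with $v=-y/k$. It equals $y+k\mu(1)$ when $v\ge v_c$, and thus extends to $\Psi(0,y)=y$. By~\eqref{G_ode},
\[
\partial_y\Psi=M(\alpha(v)),\qquad \partial_k\Psi=\mu(\alpha(v))\,M(\alpha(v)).
\]
These are Lipschitz functions of $\min(v,v_c)$, which varies by $O(1/k)$ over one round. Writing $\beta_k=\alpha(-k^{-1}\ln x_k)$ and summing the increments of $\Psi$, we get, on the above event,
\[
\ln x_0-n\Gamma(d_n/n)
=\sum_{k=1}^nM(\beta_k)\Bigl(\ln\frac{x_{k-1}}{x_k}-\mu(\beta_k)\Bigr)+O(\ln n).
\]
The terms of the sum are bounded. By Proposition~\ref{prop:bets}, their conditional means tend to zero uniformly as $k\to\infty$. So the sum is $o(n)+O_P(\sqrt n)$.
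\end{proof}

We can now prove the main result. It covers all initial capitals at once, including those for which the player's fate is undecided until late in the game.

\begin{Proposition}\label{prop:main}
For every gamble with finitely many positive gain factors satisfying~\eqref{assume}, and every $\eps>0$,
\begin{equation}\label{main}
\boxed{\;
\lim_{n\to\infty}\,\sup_{x_n>0}\,
\Pr\biggl[\,\Bigl|\ln x_0-n\Gamma\Bigl(\frac{\ln K}{n}\Bigr)\Bigr|>\eps\,|\ln K|\,\biggr]=0.\;}
\end{equation}
\end{Proposition}

\begin{proof}
Take any sequence of initial capitals, and put $s=\sqrt n+|d_n|$. If $k=o(n)$ and $0<\delta\le1/2$, the central limit theorem gives
\begin{equation}\label{anticonc}
\limsup_{n\to\infty}\Pr\bigl[|d_k^K|\le\delta s\bigr]\le C\delta.
\end{equation}
Indeed, with $t=|d_n|/\sqrt n$, this event confines $(d_k^K-d_n)/\sqrt n$ to an interval of length $2\delta(1+t)$ at distance at least $(t-1)/2$ from zero. Since $\ln K=d_0^K$, it suffices to show that $\ln x_0-n\Gamma(n^{-1}\ln K)=o_P(s)$. Passing to subsequences, we may assume that $s/n$ is either bounded away from zero or tends to zero. The first case follows from Proposition~\ref{prop:far}, because $\Gamma$ is Lipschitz and $\ln K=d_n+O_P(\sqrt n)$.

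Let $s=o(n)$. By~\eqref{Gamma}, the claim becomes
\begin{equation}\label{goal}
\ln x_0=\min(\ln K,\,M\ln K)+o_P(s).
\end{equation}
Fix a large number $A$, and divide the game at $l=\lceil As\rceil=o(n)$ rounds before the end. Stop as soon as $k=l$ or $|d_k|\ge A^{1/4}s$. For large $n$, Proposition~\ref{prop:near} gives
\[
\EE\Bigl[\max_{k\ge\tau}|d_k-d_k^K|\Bigr]\le CA^{-1/2}s.
\]
By Markov's inequality, Kolmogorov's inequality, and~\eqref{anticonc}, respectively, the bounds
\[
\max_{k\ge\tau}|d_k-d_k^K|\le A^{-1/4}s,\qquad
\max_k|d_k^K|\le\tfrac12A^{1/4}s,\qquad
|d_l^K|\ge2A^{-1/4}s
\]
all hold with probability at least $1-CA^{-1/4}$ for large $n$. When they hold, $\tau=l$ and $A^{-1/4}s\le|d_l|\le A^{1/4}s$.

For such values of $d_l$, the ratio $|d_l|/l$ is bounded below by a constant depending on $A$. Conditioning on $x_l$, we may therefore apply Proposition~\ref{prop:far} to the last $l$ rounds:
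\[
\ln x_0=l\,\Gamma(d_l/l)+o_P(s)=\min(d_l,Md_l)+O(A^{-1/2}s)+o_P(s).
\]
Finally, $|d_l-d_l^K|\le A^{-1/4}s$ and $d_l^K-\ln K=O_P(\sqrt l)=o_P(s)$. Since $A$ is arbitrary, this proves~\eqref{goal}.
\end{proof}

The most interesting initial capitals lie in the \emph{critical window}, where
\begin{equation}\label{window}
\frac{\ln x_n+nv_0}{\sigma\sqrt n}\to\gamma\in\mathbb{R},\qquad
\Pr[K>1]\to P=\Phi(\gamma).
\end{equation}
Here $\Phi$ is the distribution function of a standard normal variable $N$. In this window, Proposition~\ref{prop:main} gives $x_0=K^{M+o_P(1)}$ on the event $K<1$, and
\begin{equation}\label{limit_law}
\frac{\ln x_0}{\sigma\sqrt n}\;\Longrightarrow\;\min\bigl(\gamma+N,\;M(\gamma+N)\bigr).
\end{equation}
A fixed betting fraction leads to a normal limit (see e.g.~\cite{HL}). In~\eqref{limit_law}, the part of the bell curve below the external capital is stretched by the factor $M$, so that the limiting density has a jump at zero. The proof also shows when the damage is done. The two players stay together, on the scale $\sqrt n$, until only of the order of $\sqrt n$ rounds remain.

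\section{A sharper formula for coin flips}

For two outcomes, the error can be made much smaller. Let
\begin{equation}
h_c(v)=\max_{0\le\alpha\le\alpha_1}\bigl(\alpha v-\kap(\alpha)\bigr).
\end{equation}
Since $h_c'(v)=\min(\alpha(v),\alpha_1)$, we have $0\le h(v)-h_c(v)\le C((v-v_c)^+)^2$.

\begin{Proposition}\label{prop:coin}
Suppose that the gamble has two outcomes, and let $Z=\ln K+nh_c(-n^{-1}\ln x_n)$. Then for all $n\ge2$ and $x_n>0$,
\begin{equation}\label{coin}
\boxed{\;\EE\,\bigl|\ln x_0-\min(Z,MZ)\bigr|\le C\ln^2n.\;}
\end{equation}
\end{Proposition}

\begin{proof}
Define
\[
J_k=\ln R_k+\max_{0\le\alpha\le\alpha_1}\bigl(-\alpha\ln x_k-k\kap(\alpha)\bigr).
\]
Then $Z=\ln K+J_n$. By Proposition~\ref{prop:M}, the number $Z_0=\ln K+J_0$ equals $\max(\ln x_0,M^{-1}\ln x_0)$, that is, $\ln x_0=\min(Z_0,MZ_0)$. So we must show that $\EE|J_0-J_n|\le C\ln^2n$. The increments of $J$ are bounded, and hence we may assume that $n$ is large.

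Let $w_k=-\ln x_k-kv_c$. This process has bounded increments, whose conditional means are at least $v_c-v_0>0$. Azuma's inequality has two consequences. After any stopping time, the probability that $w$ ever falls by $u$ is at most $Ce^{-cu}$. Also, the expected number of visits of $w$ to any unit interval is at most $C$. The latter implies that
\begin{equation}\label{visits}
\EE\sum_{k=1}^n\frac{1}{1+|w_k|}\le C\ln n.
\end{equation}
For $w_k\ge0$, we have $\nu_*\ge c\min(1,w_k/k)$ by~\eqref{threshold}. Hence, by~\eqref{regret}, there are constants $C_1$ and $k_0$ such that the multiplier is positive, and the player stakes everything, whenever $k_0\le k\le n$ and $w_k\ge C_1\sqrt{k\ln n}$. Let $\tau$ be the number of rounds left when, for the first time,
\[
w_k\ge C_1\sqrt{k\ln n}+C_2\ln n\qquad\text{or}\qquad k\le\ln n,
\]
where $C_2$ is a large constant.

\emph{After the stopping time.} If $\tau\le\ln n$, then $|J_0-J_\tau|\le C\ln n$. Otherwise, with conditional probability at least $1-1/n$, we have $w_k\ge C_1\sqrt{k\ln n}$ for all $k\le\tau$. In that case, the maximum in $J_k$ is attained at $\alpha_1$, and every round with $k\ge k_0$ changes $J$ by $(1-\alpha_1)\ln a-\ln\aK+\kap(\alpha_1)$. This is zero by~\eqref{coin_identity}. Thus, $\EE|J_0-J_\tau|\le C\ln n$.

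\emph{Before the stopping time.} Suppose that $\tau<n$. For $\tau\le k\le n$, we have $w_k\le C\sqrt{k\ln n}$, so $kh$ and $kh_c$ differ by $O(\ln n)$ at the current state. Proposition~\ref{prop:size} gives
\begin{equation}\label{J_marginal}
J_k=-\ln\bigl(K_kf_k'(x_k)\bigr)+O(\ln n).
\end{equation}
In round $k$, the marginal utility $f_k'(x_k)$ is multiplied by $\zeta=q/\ta_{\lambda_k}\asymp1$. Writing $\nu_k=\nu_k(x_k)$, we have
\[
\av{\zeta\,(a-1)}=\nu_k,\qquad \av{\zeta}=1-\lambda_k\nu_k.
\]
These are two independent linear equations in two unknowns. Comparison with~\eqref{prices} shows that $\ln(\zeta\aK)=O(\nu_k)$. By~\eqref{J_marginal},
\[
|J_\tau-J_n|\le C\ln n+C\sum_{k>\tau}\nu_k.
\]

It remains to bound the multipliers, using~\eqref{threshold} and~\eqref{regret}. If $w_k\ge-1$, then $\nu_k\le C\sqrt{(\ln n)/k}$ and $1+|w_k|\le C\sqrt{k\ln n}$. If $w_k<-1$, then $\nu_*=0$ and $1-\lambda_*\ge c\min(1,|w_k|/k)$. In both cases,
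\[
\nu_k\le C\ln n\,\Bigl(\frac1k+\frac{1}{1+|w_k|}\Bigr).
\]
Summing over $k>\tau$ and applying~\eqref{visits} completes the proof.
\end{proof}

Since $Z$ is a sum of independent coin flips plus a constant, \eqref{coin} determines the fluctuations of $\ln x_0$ for every initial capital. If $d_n/\sqrt n\to+\infty$, they are asymptotically normal with variance $\sigma^2n$. If $d_n/\sqrt n\to-\infty$, then $\EE[Z]\le(1-\alpha_1)d_n$, and they are asymptotically normal with variance $M^2\sigma^2n$. By~\eqref{coin_identity}, the latter is the variance for a player who stakes everything on every flip.

\section{The winning side}

On the event $K>1$, Proposition~\ref{prop:main} cannot tell the two players apart. Yet this is where boldness has to pay off. We now return to general gambles and compute the reward in the critical window.

Let $\rho$ be the correlation coefficient of $\ln\aK$ and $S=(1-1/\aK)/\lK$. Both variables increase with $a$, and one is a strictly concave function of the other. So $0<\rho\le1$, with $\rho=1$ exactly for two outcomes. Let $B_t$ be a standard Brownian motion started at $\gamma$, and put
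\begin{equation}
\theta(t,b)=\frac{\partial}{\partial b}\ln\Phi\Bigl(\frac{b}{\sqrt{1-t}}\Bigr),\qquad
I=\int_0^1\theta(t,B_t)^2\,dt.
\end{equation}
The integral is finite on the event $\mathcal W=\{B_1>0\}$. The function $\theta$ is the drift that $B$ acquires when conditioned on $\mathcal W$. Such drifts describe logarithmic investors with inside information~\cite{PK}, and we will see that the optimal player gets the same result as a Kelly player who has been promised that $K>1$.

\begin{Proposition}\label{prop:win}
In the critical window~\eqref{window}, conditionally on $K>1$,
\begin{equation}\label{win}
\boxed{\;\ln\frac{x_0}{K}\;\Longrightarrow\;\rho^2\ln\frac1P+\rho\sqrt{(1-\rho^2)\,I}\;N,\;}
\end{equation}
jointly with $\ln K/(\sigma\sqrt n)\Rightarrow B_1$. Here $B$ is conditioned on $\mathcal W$, and $N$ is an independent standard normal variable. For two outcomes, $x_0/K\to1/P$ in conditional probability.
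\end{Proposition}

\begin{proof}
Write $(\ln\aK-v_0)/\sigma=\xi'+\xi''$, where $\xi'$ is a multiple of $S$ and $\av{\xi''S}=0$. Both terms have mean zero, and their variances are $\rho^2$ and $1-\rho^2$. Their rescaled partial sums converge to independent Brownian motions $B'$ and $B''$ with these variances, and $B=\gamma+B'+B''$.

For an integer $L$, let $\theta^L=\chi_L(t)\min(\theta,L)$. The cutoffs $\chi_L\ge0$ are continuous, vanish near $t=1$, and increase to $1$ on $[0,1)$. Put $\theta_k=\theta^L\bigl(1-k/n,\;d_k^K/(\sigma\sqrt n)\bigr)$ and
\[
R'=\prod_{k=1}^n\Bigl(1+\frac{\theta_k\xi_k'}{\sqrt n}\Bigr),\qquad
R''=\prod_{k=1}^n\Bigl(1+\frac{\theta_k\xi_k''}{\sqrt n}\Bigr),
\]
where $\xi'_k$ and $\xi''_k$ refer to round $k$. For large $n$, both products are positive. Moreover, $KR'$ is attainable, by~\eqref{ratio} and because $0<\lK<1$. With $R=x_0/K$, we have
\begin{equation}\label{pair}
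\EE[RR'']=1,\qquad \EE\biggl[\frac{1+KR'}{1+KR}\biggr]\le1.
\end{equation}
The equality follows from~\eqref{ratio} and $\av{\xi''S}=0$. The inequality is the first-order condition of Bell and Cover~\cite{BC}. It is obtained by differentiating $\EE[\ln(1+(1-t)x_0+tKR')]$ at its maximum $t=0$.

We use a standard fact about martingale random walks with bounded independent, identically distributed steps. Discrete stochastic integrals of a bounded continuous function of time and position converge, jointly with the rescaled walks, to the corresponding It\^o integrals~\cite{KP}. Expanding the logarithms, we see that $R'$ and $R''$ converge to the stochastic exponentials $\mathcal E_L'$ and $\mathcal E_L''$ of $\int\theta^L\,dB'$ and $\int\theta^L\,dB''$. Since $\EE[R]=1$, we may pass to a subsequence along which $R$ converges, jointly with the walks, to some $R_\infty\in[0,\infty)$. The convergence is then also joint with $R'$ and $R''$, because their limits are functions of $B'$ and $B''$.

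In the limit, $K$ becomes infinite on $\mathcal W$ and zero off $\mathcal W$. So Fatou's lemma turns~\eqref{pair} into
\[
\EE[R_\infty\mathcal E_L'';\mathcal W]\le1,\qquad
\EE[\mathcal E_L'/R_\infty;\mathcal W]+(1-P)\le1.
\]
Now let $L\to\infty$. On $\mathcal W$, we have $\int(\theta-\theta^L)^2\,dt\to0$. Hence $\mathcal E_L'$ and $\mathcal E_L''$ converge in probability on this event to the exponentials $\mathcal E'$ and $\mathcal E''$ built from $\theta$. It\^o's formula for the martingale $\Phi(B_t/\sqrt{1-t})$ gives
\begin{equation}\label{Ito}
\ln(\mathcal E'\mathcal E'')=\int_0^1\theta\,dB-\frac I2=\ln\frac1P\qquad\text{on }\mathcal W.
\end{equation}
A second application of Fatou's lemma yields
\[
\EE[R_\infty/\mathcal E'\mid\mathcal W]\le1,\qquad
\EE[\mathcal E'/R_\infty\mid\mathcal W]\le1.
\]
As $u+1/u>2$ for positive $u\ne1$, this forces $R_\infty=\mathcal E'$ on $\mathcal W$, whatever the subsequence.

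Finally, $B'=\rho^2(B-\gamma)+\rho\sqrt{1-\rho^2}\,W$, where $W$ is a standard Brownian motion independent of $B$. By~\eqref{Ito},
\[
\ln\mathcal E'=\int_0^1\theta\,dB'-\frac{\rho^2I}{2}
=\rho^2\ln\frac1P+\rho\sqrt{1-\rho^2}\int_0^1\theta\,dW.
\]
Given $B$, the last integral is normal with mean zero and variance $I$.
\end{proof}

No strategy beats Kelly's by a factor $A$ with probability greater than $1/A$; see~\cite{BC} and Proposition~1 of~\cite{SKSA}. For a coin, the optimal player asymptotically attains this bound with $A=1/P$. We can also say what the optimization is worth.

\begin{Proposition}\label{prop:worth}
Let $\Delta_n(x_n)=f_n(x_n)-\EE[\ln(1+K)]$. Then $0\le\Delta_n\le1/e$ always. In the critical window, $\Delta_n\to\rho^2P\ln(1/P)$. Furthermore, $\sup_{x>0}\Delta_n(x)\to\rho^2/e$.
\end{Proposition}

\begin{proof}
Let $Y=(1+x_0)/(1+K)$, so that $\Delta_n=\EE[\ln Y]\ge0$. We have $Y\le\max(1,R)$, and hence $\ln Y\le R/e$. This gives the upper bound. Also $\EE[Y]\le2$, and $\EE[1/Y]\le1$ by the first-order condition, so $\ln Y$ is uniformly integrable. In the critical window, it converges in law to $\mathbf 1_{\mathcal W}\ln\mathcal E'$. The mean of this limit is $\rho^2P\ln(1/P)$ by the symmetry of $N$, and it is largest at $P=1/e$.

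It remains to check that $Y\to1$ in probability when $|d_n|/\sqrt n\to\infty$. Below the Kelly line, $K\to0$ while $R$ is tight. Above it, $K\to\infty$, and any limit of $R$ satisfies both $\EE[R_\infty]\le1$ and $\EE[1/R_\infty]\le1$, so it equals $1$.
\end{proof}

\section{Conclusion}

Your friend from the introduction can indeed estimate your pile. She multiplies her own by a number that was known before the first flip. If the product is above $1$, she leaves it alone, and otherwise she raises it to the power $M\approx3.017$. By Proposition~\ref{prop:coin}, her mean error in the logarithm is $O(\ln^2n)$, whereas the logarithm itself fluctuates on the scale $\sqrt n$.

This makes the terms of ``double or nothing'' explicit. In a long coin game where Kelly betting overtakes the external capital with probability $P$, optimal play does so with asymptotically the same probability. It multiplies the successes by $1/P$ and pays for this by raising the failures, to leading order in the exponent, to the power $M$. The trade is favorable because the failures were nearly worthless anyway. Its value never exceeds that of multiplying total wealth by $e^{1/e}\approx1.44$. With three or more outcomes, the largest asymptotic gain in expected utility is $\rho^2/e<1/e$, and $M$ is strictly less than $1/(1-\alpha_1)$.

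These are statements about long games. In the numerical example of~\cite{SKSA}, with $n=1000$, the scale $\sigma\sqrt n$ is only about $2.9$, and we do not claim that the error terms are small there. We also leave two questions open. One is whether $\ln^2n$ in~\eqref{coin} can be lowered to $\ln n$. The other is the law of the fluctuations far below the Kelly line for gambles with three or more outcomes, where we have determined only the leading term.

\end{document}
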